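# Efficient estimation for noisy observations of diffusion processes when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar diffusion is sampled at a fixed time step, and each value is corrupted by an additive error of unknown distribution. We find the exact local asymptotic minimax risk for the parameters of the drift and the volatility, and we construct an estimator that attains it. The diffusion is stationary on the real line, with smooth coefficients, a bounded non-degenerate volatility and a Lipschitz mean-reverting drift. Its parametrization contains no translation. The errors are i.i.d., independent of the diffusion, and otherwise arbitrary. The risk is taken over neighborhoods of the parameter and of the noise law that shrink after the sample size has tended to infinity. The estimator is built from joint characteristic functions and is asymptotically normal at rate $\sqrt n$. Its inverse covariance is the lower semicontinuous envelope of the classical efficient information, and equals that information for a generic noise density. We also prove local asymptotic normality for this non-compact hidden Markov model, and obtain an efficient estimator for every known noise law.

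**Keywords:** Semiparametric efficiency; Deconvolution; Diffusion processes; Hidden Markov models; Local asymptotic normality; Estimating functions.

## 1 Introduction

The theory of efficient estimation for an ergodic diffusion sampled at a fixed step without error goes back to [4]. In finance and biology the sampled values are often contaminated, and little is known about the contamination. Consider the stationary solution of the stochastic differential equation

$$dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\tag{1}$$

where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^r$ with non-empty interior. The data are

$$Y_j=X_{j\Delta}+\varepsilon_j,\qquad j=1,\dots,n.$$

Here $\Delta>0$ is fixed, and the $\varepsilon_j$ are independent and identically distributed (*i.i.d.*) with law $\nu$, independently of $X$. We ask how accurately $\theta$ can be estimated when $\nu$ is unknown, and whether this accuracy can be reached without computing the likelihood, which is an $n$-fold integral.

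El Kolei and Navarro [7] replace the likelihood by a deconvolution contrast based on pairs of consecutive observations. They assume a known noise density whose Fourier transform (FT) does not vanish. They also use an integrability condition which, as they observe, fails for the Ornstein–Uhlenbeck (OU) process with Gaussian noise unless the contrast is modified. The optimality of their limiting covariance is not studied.

Even for known noise, the usual efficiency theory does not cover this model. Local asymptotic normality (LAN) is proved in [12] for a vanishing sampling step, and in [2] for hidden chains with finitely many states. The central limit theorems (CLT) of [15, 6] for maximum likelihood rest on two-sided bounds for the transition density, which fail for the OU process. Consistency holds in much greater generality [5].

For unknown noise, Gassiat and Rousseau [11] obtain the rate $\sqrt n$ when the hidden chain has finitely many states. Moss and Rousseau [19] estimate a finite transition matrix efficiently under unknown emission laws. For continuous state spaces, Gassiat, Le Corff and Lehéricy prove identifiability and consistency [9], and they obtain logarithmic nonparametric rates in a related multivariate model [10]. To our knowledge, no attainable information bound was available for model (1) at a fixed step with unknown noise.

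In this paper we determine this bound. We work under the regularity and mean-reversion conditions **A** 1 below, and we exclude translations from the parametrization (**A** 2). We define a matrix $\mathcal J(\theta,\nu)$ and show that it is positive definite for *every* probability law $\nu$. We then construct one estimator, which does not use $\nu$, such that at every interior point $\theta$

$$\sqrt n(\hat\theta_n-\theta)\to\mathcal N\big(0,\mathcal J(\theta,\nu)^{-1}\big)\quad\text{in law}.$$

Our main result is that this estimator is locally asymptotically minimax, in the sense of Hájek [13] and Koshevnik and Levit [17]. The noise may be Gaussian, discrete or without moments, and its FT may vanish on intervals.

The estimator combines known ingredients. These are a contrast of the type used in [11, 9], Neyman's orthogonality [21], and the optimal weighting of an increasing number of moments [3, 8]. The main work is the lower bound, which has two parts. First, we prove LAN without compactness and without any rate of forgetting for the filter. Second, the least favorable perturbation of the noise appears only as a formal perturbation of its characteristic function. We turn it into a genuine perturbation by adding a small, well-chosen extra noise, an operation that cannot increase information.

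Section 2 gives the assumptions and the LAN theorem. Section 3 constructs the estimator and states its asymptotic properties. Section 4 compares $\mathcal J$ with the classical efficient information, and Section 5 computes it for the OU process. All proofs are in Section 6.

## 2 The likelihood of the noisy observations

### 2.1 Notations and assumptions

From now on $X_j$ stands for $X_{j\Delta}$. The stationary density is $f_\theta$ and the transition density over one step is $\Pi_\theta(x,y)$. The FT of a measure is $\nu^*(u)=\int e^{iux}\nu(dx)$, and likewise for a function. Inequalities between symmetric matrices are in the sense of quadratic forms. The letter $C$ denotes positive constants.

**A 1. *Regularity & ergodicity:*** *The functions $b$ and $\sigma$ are infinitely differentiable in $(\theta,x)$ on a neighborhood of $\Theta\times\mathbb R$. Uniformly on $\Theta\times\mathbb R$:*

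*(i) (Volatility) $\sigma$ and each of its partial derivatives are bounded, and $\sigma\ge 1/C$.*

*(ii) (Drift) $\partial_xb$ and each of its partial derivatives are bounded, and $xb_\theta(x)\le C-x^2/C$.*

**A 2. *No translation parameter:***

*(i) If $(b_{\theta'},\sigma_{\theta'})=(b_\theta,\sigma_\theta)(\cdot-a)$ for some $a\in\mathbb R$, then $\theta'=\theta$.*

*(ii) If $v^\top\nabla_\theta(b_\theta,\sigma_\theta)=-a\,\partial_x(b_\theta,\sigma_\theta)$ on $\mathbb R$ for some $a\in\mathbb R$, then $v=0$.*

A translation of $X$ can be absorbed into an unknown noise, so **A** 2(i) is needed for identifiability. Condition (ii) is its infinitesimal form.

For a *word* $\mathbf u=(u_1,\dots,u_m)$ of real frequencies, put

$$\Psi_\theta(\mathbf u)=\mathbb E_\theta\, e^{i(u_1X_1+\dots+u_mX_m)},\qquad \Psi_{\theta,l}(u,s)=\mathbb E_\theta\, e^{iuX_0+isX_l}.$$

The function $\Psi_\theta$ involves neither the data nor the noise. It is obtained by $m-1$ successive applications of the transition operator.

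Let $\mathbb D$ be the set of dyadic rationals. Let $\mathcal T$ be the space of real trigonometric polynomials

$$\varphi(y_1,\dots,y_m)=\sum_{\mathbf u}a_{\mathbf u}e^{i\mathbf u\cdot y},\qquad \mathbf u\in\mathbb D^m,\ m\ge1,$$

where shorter words are padded with zeros. We set

$$G_n(\varphi)=\frac1{\sqrt n}\sum_{j=0}^{n-m}\big(\varphi(Y_{j+1},\dots,Y_{j+m})-\mathbb E\varphi\big),\qquad \Omega_{\theta,\nu}(\varphi)=\lim_{n\to\infty}\mathbb Var\,G_n(\varphi).$$

The limit exists by geometric mixing (Lemma 6.1). For vector-valued $\varphi$ it is a covariance matrix.

### 2.2 Local asymptotic normality

Fix $\theta\in\operatorname{int}\Theta$ and any noise law $\nu$. Given a bounded measurable $g:\mathbb R\to\mathbb R^r$ with $\int g\,d\nu=0$, consider the submodel

$$h\mapsto\big(\theta+h,\ (1+h^\top g)\nu\big)\tag{2}$$

for small $h$. Write $\mathbb P^n_h$ for the law of $(Y_1,\dots,Y_n)$. The case $g=0$ is the model with known noise.

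**Theorem 2.1.** *Under **A** 1, there are a matrix $\mathcal I_g=\mathcal I_g(\theta,\nu)$ and statistics $T_n$, converging in law to $\mathcal N(0,\mathcal I_g)$ under $\mathbb P_0^n$, such that for every $v\in\mathbb R^r$*

$$\log\frac{d\mathbb P^n_{v/\sqrt n}}{d\mathbb P^n_0}=v^\top T_n-\frac12v^\top\mathcal I_gv+o_P(1).$$

*Moreover,*

$$v^\top\mathcal I_gv=\sup_{\varphi\in\mathcal T}\Big\{2v^\top\nabla_h\mathbb E_h\varphi\big|_{h=0}-\Omega_{\theta,\nu}(\varphi)\Big\}.\tag{3}$$

The proof is given in Subsection 6.2. Formula (3) says that empirical characteristic functions of finite blocks carry all the Fisher information.

## 3 A sequence of estimating functions attaining the information bound

### 3.1 The information when the noise is unknown

For $c:\mathbb D\to\mathbb C$ with $c(0)=1$ and $c(-u)=\overline{c(u)}$, define

$$M_\varphi(\theta,c)=\sum_{\mathbf u}a_{\mathbf u}\Psi_\theta(\mathbf u)\,c(u_1)\cdots c(u_m).$$

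Then $\mathbb E_{\theta,\nu}\varphi=M_\varphi(\theta,\nu^*)$. We regard the real and imaginary parts of $c(u)$, $u>0$, as free variables. Only finitely many of them enter $M_\varphi$, and $\partial_c$ denotes the differential with respect to them.

We call $\varphi$ *orthogonal* at $(\theta,c)$ if $\partial_cM_\varphi(\theta,c)=0$. Let $\mathcal T_0$ be the space of $\varphi\in\mathcal T$ that are orthogonal at $(\theta,\nu^*)$, and put

$$v^\top\mathcal J(\theta,\nu)v=\sup_{\varphi\in\mathcal T_0}\Big\{2v^\top\nabla_\theta M_\varphi(\theta,\nu^*)-\Omega_{\theta,\nu}(\varphi)\Big\}.\tag{4}$$

**Proposition 3.1.** *Under **A** 1–**A** 2, for every $\theta\in\operatorname{int}\Theta$ and every $\nu$, formula (4) defines a positive definite matrix. It satisfies $\mathcal J(\theta,\nu)\le\mathcal I_g(\theta,\nu)$ for every submodel (2).*

### 3.2 Minimum contrast estimation and its correction

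Let $n_1=\lfloor n/\log n\rfloor$ and $k=\lfloor\log\log n\rfloor$. The first three steps use only $Y_1,\dots,Y_{n_1}$.

*Step 1: a preliminary estimator.* The characteristic functions of $Y_1$ and of $(Y_1,Y_{1+l})$ are

$$\Phi(u)=f^*_\theta(u)\nu^*(u),\qquad \Phi_l(u,s)=\Psi_{\theta,l}(u,s)\nu^*(u)\nu^*(s).$$

We estimate them by

$$\hat\Phi(u)=\frac1{n_1}\sum_{j\le n_1}e^{iuY_j},\qquad \hat\Phi_l(u,s)=\frac1{n_1}\sum_{j\le n_1-l}e^{iuY_j+isY_{j+l}}.$$

Let $\tilde\theta$ be a measurable minimizer over $\Theta$ of

$$\gamma_n(\theta)=\sum_{l\ge1}2^{-l}\iint_{[-1,1]^2}\big|\hat\Phi_l(u,s)f_\theta^*(u)f_\theta^*(s)-\Psi_{\theta,l}(u,s)\hat\Phi(u)\hat\Phi(s)\big|^2du\,ds.$$

*Step 2: the noise at selected frequencies.* Put

$$B(u,s)=\Psi_{\theta,1}(u,s)\Phi(s),\qquad N(u,s)=\Phi_1(u,s)f_\theta^*(s),$$

so that $N(u,s)=\nu^*(u)B(u,s)$. Define $\hat B,\hat N$ by substituting $\tilde\theta,\hat\Phi,\hat\Phi_1$. With norm and scalar product in $L^2([-1,1],ds)$, let

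$$\hat U=\{0\}\cup\big\{u=j2^{-k}:\ |j|\le4^k,\ \|\hat B(u,\cdot)\|\ge n^{-1/8}\big\}.$$

Set $\tilde c(0)=1$ and, for the other $u\in\hat U$,

$$\tilde c(u)=\langle\hat N(u,\cdot),\hat B(u,\cdot)\rangle\big/\|\hat B(u,\cdot)\|^2.$$

*Step 3: the weights.* Let $\mathbf e(y_1,\dots,y_k)$ be the vector of all $\cos(\mathbf u\cdot y)$ and $\sin(\mathbf u\cdot y)$ with $\mathbf u\in\hat U^k$. Its dimension is $n^{o(1)}$. Let $\hat\Omega$ be the sum of its empirical autocovariance matrices over the lags $|l|\le\log^2n$, and put $\hat\Omega_+=\hat\Omega+\mathrm{Id}/\log n$. Let $\hat A$ minimize $\operatorname{tr}(A\hat\Omega_+A^\top)$ under the linear constraints

$$A\,\nabla_\theta M_{\mathbf e}(\tilde\theta,\tilde c)=\mathrm{Id}_r,\qquad A\,\partial_cM_{\mathbf e}(\tilde\theta,\tilde c)=0.\tag{5}$$

If (5) has no solution, or if $\hat\Omega_+$ is not positive definite, take $\hat A=0$.

*Step 4: the correction.* Let $\bar{\mathbf e}$ be the average of $\mathbf e(Y_{j+1},\dots,Y_{j+k})$ over $2n_1\le j\le n-k$. We define

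$$\hat\theta_n=\tilde\theta+\hat A\big(\bar{\mathbf e}-M_{\mathbf e}(\tilde\theta,\tilde c)\big),\qquad \hat V_n=\hat A\hat\Omega_+\hat A^\top.$$

### 3.3 Asymptotic properties of the estimator

**Theorem 3.1.** *Assume **A** 1–**A** 2. Let $\theta_0\in\operatorname{int}\Theta$ and let $\nu_0$ be any probability law on $\mathbb R$. Under any sequence $(\theta_n,\nu_n)$ with $|\theta_n-\theta_0|+\|\nu_n-\nu_0\|_{TV}=O(n^{-1/2})$, and in particular under $(\theta_0,\nu_0)$,*

$$\sqrt n(\hat\theta_n-\theta_n)\to\mathcal N\big(0,\mathcal J(\theta_0,\nu_0)^{-1}\big)\ \text{in law},\qquad \hat V_n\to\mathcal J(\theta_0,\nu_0)^{-1}\ \text{in probability}.$$

By a *loss* we mean a bounded continuous even function $\ell:\mathbb R^r\to[0,\infty)$ with convex sublevel sets. Let $\mathcal V_\delta$ be the set of pairs $(\theta,\nu)$ with $\theta\in\Theta$, $|\theta-\theta_0|<\delta$, and $\nu$ at Lévy distance less than $\delta$ from $\nu_0$. For an estimator $\check\theta_n$, put

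$$R_{n,\delta}(\check\theta_n)=\sup_{(\theta,\nu)\in\mathcal V_\delta}\mathbb E_{\theta,\nu}\,\ell\big(\sqrt n(\check\theta_n-\theta)\big).$$

The following theorem is our main result.

**Theorem 3.2.** *Assume **A** 1–**A** 2. For every $\theta_0\in\operatorname{int}\Theta$, every probability law $\nu_0$ and every loss $\ell$,*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\check\theta_n}R_{n,\delta}(\check\theta_n)=\lim_{\delta\to0}\limsup_{n\to\infty}R_{n,\delta}(\hat\theta_n)=\int\ell\,d\mathcal N\big(0,\mathcal J(\theta_0,\nu_0)^{-1}\big).$$

*If $\nu_0$ has a density, the same holds when $\nu$ is restricted to densities within $L^1$ distance $\delta$ of it.*

When $\nu$ is known, as in [7], we keep all the frequencies $j2^{-k}$ with $|j|\le 4^k$, take $\tilde c=\nu^*$, and drop the second constraint in (5).

**Corollary 3.1.** *Assume **A** 1–**A** 2 and let $\nu$ be any known law. For $\theta_0\in\operatorname{int}\Theta$ and $\theta_n=\theta_0+O(n^{-1/2})$, the modified estimator satisfies $\sqrt n(\hat\theta_n-\theta_n)\to\mathcal N(0,\mathcal I_0(\theta_0,\nu)^{-1})$ in law under $\theta_n$. It is thus regular and attains the inverse Fisher information of the full likelihood.*

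The proofs are given in Subsections 6.3–6.5.

## 4 Comparison with the classical efficient information

The classical efficient information [1] is the infimum over submodels through $(\theta,\nu)$ itself:

$$v^\top\mathcal J_{\rm cl}(\theta,\nu)v=\inf_g\ v^\top\mathcal I_g(\theta,\nu)v.$$

In general semiparametric models such a bound need not be attainable [22]. Here it is related to $\mathcal J$ as follows.

**Theorem 4.1.** *Assume **A** 1–**A** 2 and fix $\theta\in\operatorname{int}\Theta$.*

*(i) For every $\nu$ and $v$, with convergence in the weak topology,*

$$v^\top\mathcal J(\theta,\nu)v=\liminf_{\nu'\to\nu}\ v^\top\mathcal J_{\rm cl}(\theta,\nu')v.$$

*(ii) $\mathcal J(\theta,\nu)=\mathcal J_{\rm cl}(\theta,\nu)$ on a dense $G_\delta$ subset of the probability densities, equipped with the $L^1$ distance.*

Where the two matrices agree, Theorem 3.1 shows that $\hat\theta_n$ is also a best regular estimator. Where they differ, Theorem 3.2 shows that no estimator attains the classical bound locally uniformly.

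## 5 The Ornstein–Uhlenbeck process

Consider the example of [7], namely $dX_t=-\kappa X_tdt+\sigma dW_t$, with $\theta=(\kappa,\sigma)\in\Theta\subset(0,\infty)^2$. Assumptions **A** 1 and **A** 2 hold, and $\Psi_\theta$ is an explicit Gaussian characteristic function. Put

$$S_\theta(\lambda)=\sum_{l\in\mathbb Z}\mathbb Cov(X_0,X_l)e^{il\lambda}=\frac{\sigma^2}{2\kappa}\,\frac{1-e^{-2\kappa\Delta}}{|1-e^{-\kappa\Delta+i\lambda}|^2}.$$

**Proposition 5.1.** *If $\theta\in\operatorname{int}\Theta$ and $\nu=\mathcal N(0,\tau^2)$ with $\tau\ge0$, then*

$$v^\top\mathcal J(\theta,\nu)v=\min_{a\in\mathbb R}\frac1{4\pi}\int_{-\pi}^{\pi}\left(\frac{v^\top\nabla_\theta S_\theta(\lambda)-a}{S_\theta(\lambda)+\tau^2}\right)^2d\lambda.$$

For $\tau>0$, this is the information for $\theta$ in the Gaussian state space model with unknown $\tau^2$. Ignorance of the whole noise law therefore costs no more here than ignorance of its variance.

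For $\tau=0$, the classical information corresponds to $a=0$, which is not the minimizer when $v=(0,1)^\top$. Thus $\mathcal J$ and $\mathcal J_{\rm cl}$ can differ.

## Conclusion

Under **A** 1–**A** 2, we have found the best locally uniform accuracy for the parameters of a diffusion observed with unknown noise. It is attained without evaluating the likelihood of the observations.

Several questions remain. We do not know whether $\mathcal J=\mathcal J_{\rm cl}$ at every positive density. Our least favorable noises have heavy tails, so the lower bound does not apply to models that restrict the tails. The results are asymptotic and treat $\Psi_\theta$ as exactly computable; we have not studied numerical performance. Finally, **A** 1 excludes diffusions with a boundary, such as the Cox–Ingersoll–Ross process.

## 6 Proofs

### 6.1 Properties of the hidden diffusion

Write $p_\theta(x,y)=f_\theta(x)\Pi_\theta(x,y)$. Let $L$ be the generator, which is self-adjoint in $L^2(f_\theta)$, and let $P_t=e^{tL}$.

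**Lemma 6.1.** *Under **A** 1, the following hold uniformly in $\theta$ and $\nu$.*

*(a) The density $p_\theta$ is positive, continuous, and twice continuously differentiable in $\theta$, with*

$$p_\theta+|\nabla_\theta p_\theta|^2/p_\theta+|\nabla_\theta^2p_\theta|\le Ce^{-(x^2+y^2)/C}.$$

*For words of length $m$, $\nabla_\theta\Psi_\theta(\mathbf u)$ is bounded by $Cm$ and is $Cm^2$-Lipschitz in $\theta$.*

*(b) The maximal correlation and $\beta$-mixing coefficients of $(X_j,\varepsilon_j)$ at lag $l$ are at most $Ce^{-l/C}$.*

*Proof.* The density $f_\theta$ is proportional to $\sigma_\theta^{-2}\exp(2\int_0^xb_\theta/\sigma_\theta^2)$. Hence

$$-x(\log f_\theta)'\ge x^2/C-C,\qquad|(\log f_\theta)'|\le C(1+|x|),\qquad f_\theta\le Ce^{-x^2/C}.\tag{6}$$

The first two $\theta$-derivatives of $\log f_\theta$ are $O(1+x^2)$.

Let $\rho(x)=\int_0^x1/\sigma_\theta$ be the Lamperti transform. The transformed process has drift $\mu=(b_\theta/\sigma_\theta-\sigma_\theta'/2)\circ\rho^{-1}$. The function $q=\mu^2+\mu'$ is bounded below, because $\mu^2$ grows quadratically and $\mu'$ at most linearly. Its derivatives have polynomial growth. Girsanov's theorem gives the formula (see [4])

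$$p_\theta(x,y)=\left(\frac{f_\theta(x)f_\theta(y)}{2\pi\Delta\,\sigma_\theta(x)\sigma_\theta(y)}\right)^{1/2}e^{-(\rho(y)-\rho(x))^2/2\Delta}\ \mathbb Ee^{-H},\tag{7}$$

where, for a Brownian bridge $W^0$ on $[0,\Delta]$,

$$H=\frac12\int_0^\Delta q\Big(\rho(x)+\frac t\Delta\big(\rho(y)-\rho(x)\big)+W_t^0\Big)dt.$$

We have $H\ge-C$, and the moments of the $\theta$-derivatives of $H$ grow polynomially in $(x,y)$. Also

$$|\nabla_\theta\mathbb Ee^{-H}|^2\le\mathbb Ee^{-H}\cdot\mathbb E\big[|\nabla_\theta H|^2e^{-H}\big].$$

Together with (6), this proves the first part of (a).

The density of $(X_1,\dots,X_m)$ is a product of at most $2m$ factors $p_\theta$ or $f_\theta^{\pm1}$. The first logarithmic derivative of each factor is bounded in $L^2$, and the second in $L^1$. So the first two derivatives of this density have integral norms at most $Cm$ and $Cm^2$. Taylor's formula and Fubini's theorem give the claim on $\Psi_\theta$.

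For (b), the bounds (6) show that $\sup_{x>0}\int_x^\infty f_\theta\int_0^xf_\theta^{-1}$ is uniformly bounded, and similarly on the negative half-line. By Muckenhoupt's criterion [20], this gives a uniform Poincaré inequality. Hence $P_{l\Delta}$ has norm at most $e^{-l/C}$ on centered functions, which bounds the maximal correlation.

By (7), the ratio $Q(x,y)=\Pi_\theta(x,y)/f_\theta(y)$ satisfies $\|Q(x,\cdot)\|^2_{L^2(f_\theta)}\le C/f_\theta(x)$. The $\beta$-mixing coefficient is therefore at most $Ce^{-(l-1)/C}\int f_\theta^{1/2}$. Adjoining the independent sequence $(\varepsilon_j)$ changes neither bound. □

In particular, a sum of $n$ shifts of a function $\varphi$ of $m$ consecutive variables has variance at most $Cnm\,\mathbb Var\,\varphi$. Also, for fixed $\varphi\in\mathcal T$, the quantity $\Omega_{\theta,\nu}(\varphi)$ is continuous in $(\theta,\nu)$ for the weak topology.

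For small $u,s$, define

$$R_{\theta,l}(u,s)=\frac{\Psi_{\theta,l}(u,s)}{f_\theta^*(u)f_\theta^*(s)}.$$

The next lemma uses reversibility to pass from discrete to continuous time, as is done without noise in [14].

**Lemma 6.2.** *Assume **A** 1–**A** 2.*

*(a) For all $\theta$, $\nu$ and $u\in\mathbb R$, there is $s\in\mathbb D\cap[-1,1]$ with $B(u,s)\ne0$.*

*(b) For every sufficiently small $u_0>0$, the map $\theta\mapsto R_\theta=(R_{\theta,l})_{l\ge1}$, restricted to $[-u_0,u_0]^2$, is one-to-one. So is its differential at every interior point.*

*Proof.* Write $e_u(x)=e^{iux}$. The function $s\mapsto\Psi_{\theta,1}(u,s)$ is the FT of $f_\theta P_\Delta e_u$. It is entire by (6), and it is not zero because $P_\Delta$ is injective. Since $\Phi(s)\neq0$ near $0$, (a) follows.

For (b), put $F_\theta(z)=\int e_u\,(e^{zL}e_s)f_\theta$. This function is bounded and holomorphic for $\operatorname{Re}z>0$, and $F_\theta(l\Delta)=\Psi_{\theta,l}(u,s)$. Its value and right derivative at $0$ are

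$$F_\theta(0)=f_\theta^*(u+s),\qquad F_\theta'(0)=\tfrac12us\,(\sigma_\theta^2f_\theta)^*(u+s).\tag{8}$$

A bounded holomorphic function on this half-plane that vanishes at all the points $l\Delta$ is zero, because these points violate the Blaschke condition.

Suppose that $R_{\theta'}=R_\theta$, and let $\chi=f^*_{\theta'}/f^*_\theta$. It follows that $F_{\theta'}=\chi(u)\chi(s)F_\theta$ identically. By (8), $\chi(u+s)=\chi(u)\chi(s)$, so $\chi(u)=e^{iau}$ with $a$ real. The FTs in (8) are entire. Hence $f_{\theta'}$ and $\sigma_{\theta'}^2f_{\theta'}$ are the translates by $a$ of $f_\theta$ and $\sigma_\theta^2f_\theta$. Since $b=(\sigma^2f)'/2f$, **A** 2(i) gives $\theta'=\theta$.

Now let a dot denote $v^\top\nabla_\theta$. Under **A** 1, $P_te_s$ has bounded $x$-derivatives, locally uniformly in $t$. Itô's formula then gives Duhamel's formula for $\dot P_te_s$. For real $z>0$ we obtain

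$$\dot F_\theta(z)=\int e_u(e^{zL}e_s)\dot f_\theta+z\int_0^1\mathfrak b\big(e^{(1-\lambda)zL}e_u,\ e^{\lambda zL}e_s\big)\,d\lambda,\tag{9}$$

where, after an integration by parts in $\int\psi_1(\dot L\psi_2)f_\theta$,

$$\mathfrak b(\psi_1,\psi_2)=\int\big(\dot b\,\psi_1f_\theta-(\sigma\dot\sigma\psi_1f_\theta)'\big)\psi_2'.$$

Integrating $(x|\psi|^2f_\theta)'$ and using (6) gives

$$\int x^2|\psi|^2f_\theta\le C\int(|\psi|^2+|\psi'|^2)f_\theta.$$

So $\mathfrak b$ is bounded on the form domain of $L$, on which $e^{zL}$ is a contraction. Therefore (9) extends holomorphically to $\operatorname{Re}z>0$, with bound $C(1+|z|)$. By (9), its value and right derivative at $0$ are the dotted versions of (8).

Suppose that $\dot R_\theta=0$, and now put $\chi=\dot f_\theta^*/f_\theta^*$. The uniqueness statement above, applied after division by $1+z$, gives $\dot F_\theta=(\chi(u)+\chi(s))F_\theta$. At $z=0$ we find that $\chi$ is additive, so $\chi(u)=iau$. By (8),

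$$\dot f_\theta=-af_\theta',\qquad(\sigma^2_\theta f_\theta)^{\textstyle\cdot}=-a(\sigma^2_\theta f_\theta)'.$$

Thus $(\dot b,\dot\sigma)=-a(b',\sigma')$, and $v=0$ by **A** 2(ii). □

### 6.2 Proof of Theorem 2.1

As in [18], we start from the complete data. Fix $v$ and put

$$\xi_j=v^\top\big(\nabla_\theta\log\Pi_\theta(X_{j-1},X_j)+g(\varepsilon_j)\big),\qquad S_n=\xi_1+\dots+\xi_n,\qquad J=\mathbb E\xi_1^2.$$

The $\xi_j$ are stationary martingale differences. By Lemma 6.1(a) and the bound $f_\theta/f_{\theta+h}\le e^{C|h|(1+x^2)}$, the square root of the transition density of $(X_j,\varepsilon_j)$ is differentiable in quadratic mean at $h=0$.

Let $\Lambda_n$ be the likelihood ratio of $(X_0,\dots,X_n,\varepsilon_1,\dots,\varepsilon_n)$ for $h=v/\sqrt n$ against $0$. The LAN theorem for stationary ergodic Markov chains [23, Chapter 2] gives

$$\log\Lambda_n=n^{-1/2}S_n-J/2+o_P(1),\qquad n^{-1/2}S_n\to\mathcal N(0,J).\tag{10}$$

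The means of $\Lambda_n$ and $S_n^2/n$ equal those of their limits in law. Both sequences are therefore uniformly integrable. Write $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$.

#### 6.2.1 The end points of a block carry little information

The following lemma is related to the conditional ergodicity of [26]. Its proof exchanges values between two copies of the hidden path, a device familiar in statistical mechanics (see, *e.g.*, [24]).

**Lemma 6.3.** *Let $\zeta=\mathbb E[S_m\mid\mathcal Y_m]$ and $\zeta^+=\mathbb E[S_m\mid\mathcal Y_m,X_0,X_m]$. Then $\delta_m=m^{-1/2}\|\zeta^+-\zeta\|_2\to0$.*

*Proof.* Let $\mathcal O$ be $\mathcal Y_m$ or $\mathcal Y_m\vee\sigma(X_0)$. The law of $(X_0,\dots,X_m,Y_1,\dots,Y_m)$ has density $\prod_jQ(X_{j-1},X_j)$ with respect to the corresponding law with i.i.d. $X_j$. Hence, given $\mathcal O$, the path $X$ has a density proportional to $\prod_jQ(X_{j-1},X_j)$ with respect to a product measure.

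Let $X'$ be a conditionally independent copy of $X$ given $\mathcal O$. Let $\chi_j$ be the sign of $X_j-X_j'$, with ties broken by independent fair coins. Let $\mathcal B$ be generated by $\mathcal O$ and the unordered pairs $\{X_j,X_j'\}$.

Under the product measure, the $\chi_j$ are independent fair signs given $\mathcal B$. The factor $Q(X_{j-1},X_j)Q(X'_{j-1},X'_j)$ depends on the signs only through $\omega_j=\chi_{j-1}\chi_j$. Under the true law, therefore, $\chi_0,\omega_1,\dots,\omega_m$ are independent given $\mathcal B$.

The function $Q$ is positive and continuous. So $|\mathbb E[\omega_j\mid\mathcal B]|\le t_K<1$ whenever the four points involved lie in $[-K,K]$. For $l\le m$, put

$$w=\prod_{j\le l}\big|\mathbb E[\omega_j\mid\mathcal B]\big|.$$

Markov's inequality, applied to the number of indices with a point outside $[-K,K]$, gives

$$\mathbb Ew\le8\,\mathbb P(|X_0|>K)+t_K^{l/2}.$$

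Thus $\mathbb Ew\to0$ as $l\to\infty$, uniformly in $m$.

Take $\mathcal O=\mathcal Y_m$, $F=S_m-S_l$ and $G=\mathbb E[F\mid\mathcal O,X_0]-\mathbb E[F\mid\mathcal O]$. Let $F',G'$ be the same functions of $(X',Y)$. Given $\mathcal B$, the difference $G-G'$ is $\chi_0$ times a constant. The difference $F-F'$ is odd in $(\chi_l,\dots,\chi_m)$, so it is $\chi_l$ times a function of $\omega_{l+1},\dots,\omega_m$. Since $\chi_0\chi_l=\omega_1\cdots\omega_l$,

$$2\|G\|_2^2=\mathbb E[(G-G')(F-F')]\le\mathbb E\big[w\,|G-G'|\,|F-F'|\big]\le2\sqrt2\,\|G\|_2\|wF\|_2.$$

Choose $l=\lfloor\sqrt m\rfloor$. Uniform integrability of $F^2/m$ gives $\|wF\|_2=o(\sqrt m)$, and $\|S_l\|_2=o(\sqrt m)$. So revealing $X_0$ changes the conditional expectation of $S_m$ by $o(\sqrt m)$ in $L^2$.

The same argument applies from the other end, with $\mathcal O=\mathcal Y_m\vee\sigma(X_0)$, $F=S_{m-l}$ and the last $l$ variables $\omega_j$. It shows that revealing $X_m$ as well has an effect $o(\sqrt m)$. □

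#### 6.2.2 Expansion of the likelihood ratio

Put $t_n=n^{-1/2}\mathbb E[S_n\mid\mathcal Y_n]$. It is linear in $v$, and $t_n=v^\top T_n$ defines $T_n$.

Fix $m$ and cut the sample into blocks of length $m$. Incomplete blocks are negligible in $L^2$. Let $S^{(\alpha)},\zeta_\alpha,\zeta_\alpha^+$ be the versions of $S_m,\zeta,\zeta^+$ on block $\alpha$. Then $n^{-1/2}S_n=Z_1+Z_2+Z_3+o_{L^2}(1)$, where

$$Z_1=\frac1{\sqrt n}\sum_\alpha\zeta_\alpha,\qquad Z_2=\frac1{\sqrt n}\sum_\alpha(S^{(\alpha)}-\zeta^+_\alpha),\qquad Z_3=\frac1{\sqrt n}\sum_\alpha(\zeta_\alpha^+-\zeta_\alpha).$$

The term $Z_1$ is $\mathcal Y_n$-measurable. Lemma 6.1(b) gives $\|Z_3\|_2\le C\delta_m$, with $C$ independent of $m$.

Let $\mathcal G$ be generated by $\mathcal Y_n$ and the hidden states at the ends of the blocks. By the Markov property, the summands of $Z_2$ are independent and centered given $\mathcal G$. By the ergodic theorem and Lindeberg's theorem, the conditional law of $Z_2$ tends in probability to $\mathcal N(0,V_m)$, where $V_m=\|S_m-\zeta^+\|_2^2/m$. Since $\mathbb E[Z_2\mid\mathcal Y_n]=0$,

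$$\limsup_n\|t_n-Z_1\|_2\le C\delta_m,\qquad\limsup_n\|n^{-1/2}S_n-t_n-Z_2\|_2\le C\delta_m.\tag{11}$$

Let $m\to\infty$. The second bound shows that $V_m$ and $\|n^{-1/2}S_n-t_n\|_2^2$ converge to a common limit $V$. It also shows that the law of $n^{-1/2}S_n-t_n$ given $\mathcal Y_n$ tends in probability to $\mathcal N(0,V)$. Put $I=J-V$. Then $\mathbb Et_n^2\to I$, and taking characteristic functions in (10) gives $t_n\to\mathcal N(0,I)$. We define $\mathcal I_g$ by $v^\top\mathcal I_gv=I$.

The likelihood ratio of the observations is $\mathbb E[\Lambda_n\mid\mathcal Y_n]$. For fixed $K$, (10) and the conditional CLT give

$$\mathbb E[\Lambda_n\wedge K\mid\mathcal Y_n]=\int\big(e^{t_n+x-J/2}\wedge K\big)\,\mathcal N(0,V)(dx)+o_P(1).$$

Uniform integrability of $\Lambda_n$ and tightness of $t_n$ allow us to let $K\to\infty$. We obtain $\mathbb E[\Lambda_n\mid\mathcal Y_n]=e^{t_n-I/2}+o_P(1)$, which is the LAN expansion.

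#### 6.2.3 The variational formula

Let $\varphi\in\mathcal T$ and $D\varphi=v^\top\nabla_h\mathbb E_h\varphi|_{h=0}$. The complete score is $S_n$ plus the score of $X_0$. Differentiating the mean of $\sum_j\varphi(Y_{j+1},\dots,Y_{j+m})$ thus gives $\mathbb E[G_n(\varphi)t_n]\to D\varphi$. Hence

$$\lim_n\|t_n-G_n(\varphi)\|_2^2=I-2D\varphi+\Omega(\varphi).$$

It remains to make the left side arbitrarily small. The first bound in (11) holds for each of the $m$ possible offsets of the blocks. Averaging over the offsets gives $\limsup_n\|t_n-G_n(\zeta/m)\|_2\le C\delta_m$.

By uniqueness of the FT, dyadic trigonometric polynomials are dense in $L^2(\mathcal Y_m)$. Also $\|G_n(\psi)\|_2\le C\sqrt m\|\psi\|_2$ on that space. So $\zeta/m$ can be replaced by an element of $\mathcal T$, and (3) follows. □

### 6.3 Proof of Proposition 3.1

For $\varphi\in\mathcal T_0$, we have $\nabla_h\mathbb E_h\varphi|_{h=0}=\nabla_\theta M_\varphi$ in every submodel (2). By (3), the supremum in (4) is at most $v^\top\mathcal I_gv$.

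Let $\mathcal H$ be the Hilbert space obtained from $\mathcal T$ with the seminorm $\Omega^{1/2}$. The functional $\varphi\mapsto v^\top\nabla_\theta M_\varphi$ is bounded on $\mathcal T_0$. It is therefore represented by a vector $\eta_v$ in the closure of $\mathcal T_0$. This vector is linear in $v$, and $v^\top\mathcal Jv=\|\eta_v\|_{\mathcal H}^2$.

The linear functional $\varphi\mapsto\langle\eta_v,\varphi\rangle-v^\top\nabla_\theta M_\varphi$ vanishes on the kernel of $\varphi\mapsto\partial_cM_\varphi$. So it factors through this map, whose values are finitely supported sequences. Hence there is $d_v:\mathbb D\to\mathbb C$, with $d_v(0)=0$ and $d_v(-u)=\overline{d_v(u)}$, such that

$$\langle\eta_v,\varphi\rangle=v^\top\nabla_\theta M_\varphi(\theta,\nu^*)+\partial_cM_\varphi(\theta,\nu^*)[d_v]\qquad\text{for all }\varphi\in\mathcal T.\tag{12}$$

We choose $d_v$ linear in $v$, and we extend (12) linearly to complex $\varphi$.

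Suppose that $\eta_v=0$. Then (12) says that the derivatives of $\Phi$ and $\Phi_l$ in the direction $(v,d_v)$ vanish at dyadic frequencies. Near zero, the ratio $\Phi_l(u,s)/(\Phi(u)\Phi(s))$ equals $R_{\theta,l}(u,s)$, whatever the value of $c$. So $v^\top\nabla_\theta R_\theta=0$ at small dyadic frequencies, and by continuity at all small frequencies. Lemma 6.2(b) gives $v=0$. □

We record a consequence of (12). For functions of $(Y_1,Y_2)$ we have $\Omega(\varphi)\le C\|\varphi\|_2^2$. For these functions, $\langle\eta_v,\varphi\rangle=\mathbb E[\varphi Z]$ with some $Z\in L^2(\mathcal Y_2)$. Apply (12) to the word $(u,s)$ and multiply by $f_\theta^*(s)$. This gives

$$\begin{aligned}d_v(u)B(u,s)={}&f_\theta^*(s)\,\mathbb E[e^{iuY_1+isY_2}Z]-\dot\Psi_{\theta,1}(u,s)\nu^*(u)\Phi(s)\\&-\Psi_{\theta,1}(u,s)\nu^*(u)f_\theta^*(s)d_v(s).\end{aligned}\tag{13}$$

The word $(0,s)$ in (12) shows that $f_\theta^*d_v$ is bounded. So the right side of (13), as a function of $u$, is the FT of a measure whose total variation is bounded uniformly in $s\in\mathbb D$. In particular,

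$$|d_v(u)|\,\|B(u,\cdot)\|\le C|v|,\qquad u\in\mathbb D.\tag{14}$$

### 6.4 Proof of Theorem 3.1 and Corollary 3.1

Write $\mathcal J_0=\mathcal J(\theta_0,\nu_0)$.

**Lemma 6.4.** *Let $\epsilon>0$. There are a finite symmetric set $U\subset\mathbb D$, an integer $m$, and a continuous map $(\theta,c)\mapsto\varphi_{\theta,c}\in\mathcal T^r$, defined near $(\theta_0,\nu_0^*|_U)$, with the following properties. The function $\varphi_{\theta,c}$ uses only words in $U^m$. At $(\theta,c)$, it is orthogonal and satisfies $\nabla_\theta M=\mathrm{Id}_r$. For $(\theta',\nu')$ near $(\theta_0,\nu_0)$,*

$$\Omega_{\theta',\nu'}(\varphi_{\theta,c})\le\mathcal J_0^{-1}+\epsilon\,\mathrm{Id}.$$

*Proof.* Let $\eta\in\mathcal H^r$ list the vectors $\eta_v$ at $(\theta_0,\nu_0)$ for the canonical basis. Its Gram matrix is $\mathcal J_0$. Approximate $\mathcal J_0^{-1}\eta$ in $\mathcal T_0^r$, and multiply by a matrix close to the identity. This gives $\varphi_0\in\mathcal T_0^r$ with $\nabla_\theta M_{\varphi_0}=\mathrm{Id}_r$ and $\Omega(\varphi_0)\le\mathcal J_0^{-1}+\epsilon\,\mathrm{Id}/2$.

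For each frequency $u$ appearing in $\varphi_0$, choose $s$ as in Lemma 6.2(a). Let $U$ consist of $0$ and all these $\pm u,\pm s$. Let $m\ge2$ be at least the length of $\varphi_0$. Let $\mathbf e_0$ list the cosines and sines of the words in $U^m$, and write $\varphi_0=A_0\mathbf e_0$. Let $\Gamma(\theta,c)$ be the Jacobian of $M_{\mathbf e_0}$ with respect to $(\theta,c|_U)$.

The matrix $\Gamma(\theta_0,\nu_0^*)$ is injective. Indeed, let $(v,d)$ lie in its kernel. Then $\varphi_0$ gives $v=0$, the word $(0,s)$ gives $d(s)=0$, and the word $(u,s)$ gives $d(u)=0$. We may thus define, near this point,

$$\varphi_{\theta,c}=\Big(A_0+\big((\mathrm{Id}_r,0)-A_0\Gamma\big)(\Gamma^\top\Gamma)^{-1}\Gamma^\top\Big)\mathbf e_0.$$

The constraints hold exactly, and the covariance bound follows by continuity. □

#### 6.4.1 A locally uniform expansion

Fix $\epsilon>0$, take $\delta$ small, and let the data follow an arbitrary sequence $(\theta_n,\nu_n)\in\mathcal V_\delta$. We write $\tilde O(x_n)$ for a quantity that is $O_P(n^ax_n)$ for every $a>0$.

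By Lemma 6.1(b), $\mathbb E|\hat\Phi-\Phi|^2\le C/n_1$ and $\mathbb E|\hat\Phi_l-\Phi_l|^2\le Cl^2/n_1$. Let $\gamma$ be the contrast computed with the true $\Phi,\Phi_l$. Then

$$\sup_\Theta|\gamma_n^{1/2}-\gamma^{1/2}|=O_P(n_1^{-1/2}),\qquad\gamma(\theta_n)=0.$$

On some fixed interval $[-u_0,u_0]$, all $|\nu_n^*|$ and $|f_\theta^*|$ exceed $1/2$. Hence, in the weighted $L^2$ norm on $[-u_0,u_0]^2$,

$$\gamma(\theta)^{1/2}\ge\|R_\theta-R_{\theta_n}\|/C\ge|\theta-\theta_n|/C.$$

The last inequality follows from Lemma 6.2(b). Near $\theta_0$ we use the injective differential, and elsewhere injectivity and compactness. Thus $\tilde\theta-\theta_n=\tilde O(n^{-1/2})$.

There are only $n^{o(1)}$ candidate frequencies, words and lags. Summing second moments shows that the errors of $\hat B(u,\cdot)$, $\hat N(u,\cdot)$ and $\hat\Omega$ are all $\tilde O(n^{-1/2})$, uniformly in $u$. The lags omitted from $\hat\Omega$ are negligible by geometric mixing. The threshold in Step 2 then gives

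$$\max_{u\in\hat U}|\tilde c(u)-\nu_n^*(u)|=\tilde O(n^{-3/8}).\tag{15}$$

Take $U,m$ from Lemma 6.4. For $u\in U$, the norm $\|B(u,\cdot)\|$ is bounded below on $\mathcal V_\delta$. So with probability tending to one $U\subset\hat U$, and the coefficients of $\varphi_{\tilde\theta,\tilde c}$ solve (5).

By the Gauss–Markov argument, $\hat A$ minimizes $A\hat\Omega_+A^\top$ in the order of quadratic forms. Put $\Omega_n=\Omega_{\theta_n,\nu_n}(\mathbf e)$. With probability tending to one, $\hat\Omega_+\ge\Omega_n+\mathrm{Id}/(2\log n)$, and hence

$$\hat A\Omega_n\hat A^\top\le\hat V_n\le\mathcal J_0^{-1}+2\epsilon\,\mathrm{Id},\qquad\|\hat A\|^2\le C\log n.\tag{16}$$

Expand $M_{\mathbf e}(\theta_n,\nu_n^*)$ around $(\tilde\theta,\tilde c)$. By Lemma 6.1(a) and (15), the remainder is $\tilde O(n^{-3/4})$. The constraints (5) cancel the linear terms, so

$$\hat\theta_n-\theta_n=\hat A\big(\bar{\mathbf e}-M_{\mathbf e}(\theta_n,\nu_n^*)\big)+\tilde O(n^{-3/4}).$$

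By $\beta$-mixing, the two parts of the sample may be treated as independent. Given the first part, the leading term is an average of $n(1-o(1))$ centered stationary terms. With probability tending to one, these are bounded by $n^{1/100}$.

Split them into alternating blocks of lengths $\lfloor n^{1/3}\rfloor$ and $\lfloor n^{1/6}\rfloor$. The small blocks and the last incomplete block have negligible variance. The large blocks are independent up to an error $o(1)$ in total variation, and each has sum $o(\sqrt n)$. Lindeberg's theorem gives, for every bounded continuous $\psi$,

$$\mathbb E\,\psi\big(\sqrt n(\hat\theta_n-\theta_n)\big)-\mathbb E\int\psi\,d\mathcal N\big(0,\hat A\Omega_n\hat A^\top\big)\to0.\tag{17}$$

#### 6.4.2 The limiting covariance

Now let $(\theta_n,\nu_n)$ be as in Theorem 3.1. Then (16) holds for every $\epsilon$, and only a matching lower bound is needed.

Let $B,\eta_v,d_v$ refer to $(\theta_0,\nu_0)$. With probability tending to one, $\|B(u,\cdot)\|\ge n^{-1/8}/2$ on $\hat U$. By (14), $\max_{\hat U}|d_v|=O_P(n^{1/8})$. Also, $(\tilde\theta,\tilde c)$ is within $\tilde O(n^{-3/8})$ of $(\theta_0,\nu_0^*)$. Apply (12) to the coordinates of $\hat\varphi=\hat A\mathbf e$ and use (5). We obtain

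$$\langle\eta_v,\hat\varphi\rangle=v+\tilde O(n^{-3/8}n^{1/8})=v+o_P(1).$$

The Gram matrix of $\hat\varphi-\mathcal J_0^{-1}\eta$ is nonnegative. It follows that $\Omega_{\theta_0,\nu_0}(\hat\varphi)\ge\mathcal J_0^{-1}-o_P(1)$.

Finally, $\Omega_n-\Omega_{\theta_0,\nu_0}(\mathbf e)=\tilde O(n^{-1/2})$, as one sees by comparing autocovariances up to lag $\log^2n$. Hence $\hat A\Omega_n\hat A^\top$ and $\hat V_n$ both tend to $\mathcal J_0^{-1}$ in probability. Together with (17), this proves Theorem 3.1.

For Corollary 3.1, repeat the argument with $\mathcal T$ in place of $\mathcal T_0$, with $c=\nu^*$ fixed and $d_v=0$. By (3), $\mathcal J_0$ is then replaced by $\mathcal I_0$. This matrix is positive definite by Proposition 3.1. □

### 6.5 Proof of Theorem 3.2

**Lemma 6.5.** *For every $\theta\in\operatorname{int}\Theta$, every $\nu$ and every $t\in(0,1)$, there are a law $\nu^t$ with a positive density and a bounded $g^t$ with $\int g^td\nu^t=0$ such that*

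$$\mathcal I_{g^t}(\theta,\nu^t)\le\mathcal J(\theta,\nu).$$

*As $t\to0$, $\nu^t\to\nu$ weakly. The convergence holds in total variation if $\nu$ has a density.*

*Proof.* Write $d_v=v^\top d$, with $d_v$ as in (12). We first regularize $d$, then dominate the result by a noise density, and finally compare informations.

*Regularization.* Given a real point $u_*$, choose a dyadic $s$ with $B(u_*,s)\ne0$. By (13), $d$ agrees near $u_*$ with a ratio of two FTs of finite measures, whose denominator does not vanish there. Thus $d$ extends continuously to $\mathbb R$. Wiener's lemma says that such a ratio coincides locally with the FT of an integrable function [16, Chapter VIII].

Let $K_0$ be the Fejér density with $K_0^*(u)=(1-t|u|)_+$. A partition of unity gives an integrable $\mathbb R^r$-valued function $g_0$ such that

$$g_0^*=d\,K_0^*,\qquad\int g_0=d(0)=0.$$

*Domination.* Choose a probability density $\pi$ with $|g_0|\le C\pi$, and let $\mathsf c$ be the standard Cauchy density. With $\star$ denoting convolution, define the probability density

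$$w=\mathsf c\star\sum_{j\ge0}2^{-j-1}\pi^{\star j}.$$

It satisfies

$$\pi\star w\le2w,\qquad\pi\star\mathsf c\le4w,\qquad w(x+y)\ge e^{-|y|}w(x).$$

The last inequality holds because $\log\mathsf c$ is 1-Lipschitz. Since $g_0^*$ has compact support, $g_0$ is its own convolution with a Schwartz function. Hence $|g_0|\le C\pi\star\mathsf c\le Cw$. Here the constants may depend on $t$.

Put

$$K_1=(1-t)\delta_0+tw,\qquad K=K_0\star K_1,\qquad\nu^t=\nu\star K.$$

The density of $\nu^t$ is at least $t\,\nu\star K_0\star w\ge w/C$, while $|g_0\star K_1|\le Cw$. So we can write $g_0\star K_1=g^t\nu^t$, with $g^t$ bounded and centered. The noise law of the submodel (2) through $(\theta,\nu^t)$ has FT

$$K^*(\nu^*+h^\top d).$$

The convergence statements hold because $\nu^t$ is within $O(t)$ of $\nu\star K_0$ in total variation, and $K_0$ is an approximate identity.

*Comparison.* For $\varphi=\sum a_{\mathbf u}e^{i\mathbf u\cdot y}\in\mathcal T$, put

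$$\varphi^K=\sum a_{\mathbf u}K^*(u_1)\cdots K^*(u_m)e^{i\mathbf u\cdot y}\in\mathcal T.$$

In the submodel, $\mathbb E_h\varphi=M_{\varphi^K}(\theta+h,\nu^*+h^\top d)$. By (12), its derivative at zero in the direction $v$ is $\langle\eta_v,\varphi^K\rangle$.

Observations with noise $\nu^t$ are obtained from observations $Y$ with noise $\nu$ by adding independent errors of law $K$. The conditional expectation of their $G_n(\varphi)$ given $Y$ is $G_n(\varphi^K)$, evaluated at $Y$. Thus $\Omega_{\theta,\nu^t}(\varphi)\ge\Omega_{\theta,\nu}(\varphi^K)$. Formula (3) now gives

$$v^\top\mathcal I_{g^t}(\theta,\nu^t)v\le\sup_{\varphi\in\mathcal T}\big\{2\langle\eta_v,\varphi^K\rangle-\|\varphi^K\|_{\mathcal H}^2\big\}\le\|\eta_v\|_{\mathcal H}^2=v^\top\mathcal J(\theta,\nu)v.\qquad\square$$

We can now prove the theorem. Given $\delta$, choose $t$ so small that $(\theta_0,\nu_0^t)\in\mathcal V_{\delta/2}$. The submodel of Lemma 6.5 stays in $\mathcal V_\delta$ for small $h$. It is LAN by Theorem 2.1, and its information is nonsingular by Proposition 3.1.

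In such a family, the local asymptotic minimax theorem ([13]; [25, Theorem 3.11.5]) bounds the asymptotic maximal risk of any estimator from below by $\int\ell\,d\mathcal N(0,\mathcal I_{g^t}^{-1})$. Since $\mathcal I_{g^t}^{-1}\ge\mathcal J_0^{-1}$, Anderson's inequality gives

$$\liminf_n\inf_{\check\theta_n}R_{n,\delta}(\check\theta_n)\ge\int\ell\,d\mathcal N(0,\mathcal J_0^{-1}).$$

If $\nu_0$ has a density, the same submodels lie in the $L^1$ neighborhoods for small $t$.

Conversely, (16) and (17) hold along every sequence in $\mathcal V_\delta$ once $\delta$ is small. By Anderson's inequality again,

$$\limsup_nR_{n,\delta}(\hat\theta_n)\le\int\ell\,d\mathcal N(0,\mathcal J_0^{-1}+2\epsilon\,\mathrm{Id}).$$

Letting $\delta\to0$ and then $\epsilon\to0$ completes the proof. □

### 6.6 Proof of Theorem 4.1

By (4), any $\varphi\in\mathcal T_0^r$ with $\nabla_\theta M_\varphi=\mathrm{Id}_r$ satisfies $\mathcal J^{-1}\le\Omega(\varphi)$. Lemma 6.4 therefore shows that $v^\top\mathcal Jv$ is lower semicontinuous in $\nu$. We also have $\mathcal J\le\mathcal J_{\rm cl}$ everywhere, and $\mathcal J_{\rm cl}(\theta,\nu^t)\le\mathcal J(\theta,\nu)$ by Lemma 6.5. This proves (i).

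For (ii), we use the notation of Subsection 6.2. The limit $I=\lim\mathbb Et_n^2$ is a quadratic form in $(v,v^\top g)$. Its infimum over $g$ is thus a quadratic form in $v$. Conditioning on $\mathcal G$ instead of $\mathcal Y_n$ reduces the residual variance, so $V_m\le V$. Hence

$$I=\inf_m\|\zeta^+\|_2^2/m.$$

Fix a bounded function $g$ and center it under $\nu$. For a bounded variable $S$ and a $\sigma$-field $\mathcal F$,

$$\|\mathbb E[S\mid\mathcal F]\|_2^2=\sup_F\mathbb E(2FS-F^2),$$

where $F$ ranges over $\mathcal F$-measurable variables with $|F|\le\sup|S|$. This is continuous in total variation. Moreover, $S_m$ is an $L^2$ limit of bounded variables uniformly in $\nu$, because the law of $X$ does not depend on $\nu$. So $\|\zeta^+\|_2^2$ is continuous in $\nu$. Taking infima over $m$ and $g$ shows that $v^\top\mathcal J_{\rm cl}v$ is upper semicontinuous in total variation.

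The set of densities with $\operatorname{tr}(\mathcal J_{\rm cl}-\mathcal J)<1/j$ is therefore open. It is also dense, since

$$\mathcal J_{\rm cl}(\theta,\nu^t)\le\mathcal J(\theta,\nu)\le\mathcal J(\theta,\nu^t)+o(1)\qquad\text{as }t\to0.$$

Baire's theorem gives (ii). □

### 6.7 Proof of Proposition 5.1

For small $t$, consider the centered stationary Gaussian sequence with spectral function $S_{\theta+tv}+\tau^2-ta$. The mean of $\varphi$ under this law is $M_\varphi(\theta+tv,c_t)$, where $c_t(u)=e^{-(\tau^2-ta)u^2/2}$. For $\varphi\in\mathcal T_0$, its derivative at zero is $v^\top\nabla_\theta M_\varphi$. By Whittle's formula [27], the limiting Fisher information per observation is the expression minimized in the proposition. The Cramér–Rao inequality gives the upper bound on $v^\top\mathcal Jv$.

For the lower bound, let $l\ge1$ and let $u\ne0$ be dyadic. The function

$$\varphi_{l,u}=\frac1{u^2}\left(\frac{\cos u(y_1-y_{1+l})}{\Phi_l(u,-u)}-\frac{\cos uy_1+\cos uy_{1+l}}{\Phi(u)}+1\right)$$

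is orthogonal, and $\nabla_\theta M_{\varphi_{l,u}}=\nabla_\theta\mathbb Cov(X_0,X_l)$. As $u\to0$, it converges in $L^2$ to $Y_1Y_{1+l}$ minus its mean. The supremum (4) is thus at least the supremum over finite sums $\sum_{l\ge1}\alpha_lY_1Y_{1+l}$.

Put $\alpha(\lambda)=\sum_l\alpha_l\cos l\lambda$. The Gaussian fourth moment formula shows that the expression in (4) for such a sum equals

$$\frac1\pi\int_{-\pi}^\pi\Big(\alpha\,v^\top\nabla_\theta S_\theta-\alpha^2(S_\theta+\tau^2)^2\Big)d\lambda.$$

These functions $\alpha$ are dense among the even square integrable functions with integral zero. Maximizing under that constraint, with Lagrange multiplier $a$, gives the stated value. □
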